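# The price of restarting with a Krylov preconditioner in Truncated Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Fasano and Roma build a preconditioner from $h$ Conjugate Gradient (CG) iterations on Newton's equation, and then restart on the same equation. They prove that the first preconditioned iteration recovers all the progress made so far. We determine how far this guarantee extends, in exact arithmetic. For $h\ge2$ and positive definite matrices of norm at most $L$, the worst case number of extra iterations needed to match uninterrupted CG is $\frac\pi4\sqrt L+O(1)$, and we identify it to within one. For small tolerances, the lower bound holds for the whole Truncated Newton method with unit steps, under every truncation rule. For indefinite matrices and $h\ge3$, with progress measured by the residual, the delay of preconditioned MINRES is $\frac\pi2L+O(1)$. Finally, on positive definite systems we consider every positive definite preconditioner which is built from the first iterations and acts as a multiple of the identity outside their Krylov subspace. For each outcome of those iterations, it either reproduces the CG iterates up to a shift of the index, or has worst case delay $\Theta(\sqrt L)$.

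**Keywords** Preconditioning · Conjugate Gradient method · Truncated Newton methods · Lower bounds · Indefinite linear systems

## 1 Introduction

This paper concerns preconditioners which are obtained from the same linear system they are meant to accelerate. They are attractive in Truncated Newton methods, where the Hessian is available only through matrix–vector products and may change quickly between outer iterations.

Fasano and Roma [7] proposed a two-stage strategy of this kind for a symmetric system $Ax=b$. First, $h$ CG iterations yield a positive definite matrix $M_h$ such that $M_h^{-1}A$ has at least $h-2$ eigenvalues in $\{-1,+1\}$. Then the preconditioned CG method (Prec-CG) is started from zero. The restart is justified by Proposition 5.2 of [7]: one preconditioned iteration decreases the quadratic model at least as much as the $h$ iterations of the first stage. Related preconditioners were developed in [1, 8].

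The $k$-th preconditioned iterate costs at least $h-1+k$ products. One would therefore like it to be about as accurate as the CG iterate of index $h-1+k$, for every $k$ and not only for $k=1$. We call *delay* the number of additional iterations needed to reach that accuracy. For $L>1$, put

$$d(L)=\left\lceil\frac{\pi}{4\arcsin (L^{-1/2})}\right\rceil=\frac\pi4\sqrt L+O(1).$$

We prove the following results for $h\ge2$ and $\|A\|\le L$.

- On positive definite systems the worst case delay is $d(L)$ or $d(L)+1$ (Theorem 4.1).
- The outer iterations cannot repair the loss. For small tolerances, there are convex quadratics on which the unpreconditioned Truncated Newton method needs $h+2$ products, while the preconditioned one needs at least $h+1+d(L)$ under every truncation rule (Theorem 5.1).
- On indefinite systems, with $h\ge3$, the worst case delay of the smallest residual in the preconditioned Krylov subspace lies between $2d(L^2)$ and $2d(L^2)+4$ (Theorem 6.1).
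- On positive definite systems, any preconditioner supported on the first Lanczos vectors either reproduces the CG iterates or has worst case delay $\Theta(\sqrt L)$ (Theorem 7.1). Among those supported on $h$ vectors, none combines Proposition 5.2 of [7] with bounded delay. One more vector suffices for zero delay (Proposition 7.1).

It is a standard observation that such a restart cannot outperform CG on a positive definite system, since its iterates remain in the Krylov subspaces of $A$. Our question is how much it can lose. To our knowledge, the analyses in [1, 7, 8], which are mainly spectral, do not answer it. The closest work concerns spectral limited memory preconditioners [4–6]. There, the position of the eigenvalue cluster is studied, and preconditioned CG is bounded in terms of deflated CG up to a multiplicative factor. General lower bounds such as [3] use systems which are hard for every method, whereas ours are easy for CG.

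Two of our tools are classical: placing the smallest zero of a Chebyshev polynomial at an isolated eigenvalue (see [2]), and turning a minimax bound into an example by weighting the extremal points [10]. The new step is to show that the restart forces a zero on a polynomial governing the residual, unless it leaves CG unchanged.

Section 2 relates the two stages, and Sect. 3 prepares the examples. Sections 4 and 5 treat a positive definite system and the complete optimization method, and Sect. 6 treats the indefinite case. Other preconditioners are considered in Sect. 7, whose main proof is in the Appendix. Section 8 contains conclusions.

We assume exact arithmetic throughout. We write $K_k(A,b)=\operatorname{span}\{b,\dots,A^{k-1}b\}$ and $\|x\|_W^2=x^TWx$. The set of polynomials of degree at most $j$ is $\Pi_j$, the $i$-th unit vector is $e_i$, and $\oplus$ denotes a direct sum. A method which has found the solution is regarded as remaining there.

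## 2 The preconditioner and the iterations it replaces

Our subscripts count completed iterations. Thus CG starts from $x_0=0$, $p_1=r_0=b$ and computes

$$a_k=\frac{\|r_{k-1}\|^2}{p_k^TAp_k},\quad x_k=x_{k-1}+a_kp_k,\quad r_k=b-Ax_k,\quad p_{k+1}=r_k+\frac{\|r_k\|^2}{\|r_{k-1}\|^2}p_k .$$

**Assumption 2.1** *The matrix $A$ is symmetric and nonsingular, $\|b\|=1$ and $h\ge2$. CG performs $h$ iterations without breakdown, and $r_h\ne0$.*

Let $R_k$ contain the first $k$ Lanczos vectors, with signs chosen so that $T_k=R_k^TAR_k$ has positive subdiagonal. By formula (3.10) of [7], the preconditioner is

$$M_h^{-1}=I-R_hR_h^T+\sum_{i=1}^h\frac{p_ip_i^T}{|p_i^TAp_i|}.\tag{2.1}$$

Equivalently, $M_h=I-R_hR_h^T+R_h|T_h|R_h^T$, where $|T_h|$ is obtained by taking absolute values of the pivots in the $LDL^T$ factorization of $T_h$.

Let $\tilde x_k$ be the $k$-th iterate of Prec-CG started from zero. It belongs to $\tilde K_k=K_k(M_h^{-1}A,M_h^{-1}b)$. The residuals of the vectors of $\tilde K_k$ are exactly the vectors $P(AM_h^{-1})b$ with $P\in\Pi_k$ real and $P(0)=1$.

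**Theorem 2.1** *Under Assumption 2.1 the following hold.*

(a) *$\tilde K_k\subseteq K_{h-1+k}(A,b)$ for $k\ge1$.*

(b) *Prec-CG started from $x_{h-1}$ generates $x_h,x_{h+1},\dots$*

(c) *Let $q\in\Pi_j$ be real, with $q(0)=1$ and $q(\operatorname{sgn}a_i)=0$ for all $i<h$. If $x_{h-1+k}$ exists, then some $x\in\tilde K_{k+j}$ has residual $q(AM_h^{-1})r_{h-1+k}$.*

(d) *Let $\|A\|\le L$, with $L\ge1$. Then $M_h^{-1}A$ has at most one eigenvalue above $L$ and at most one below $-L$. If $A\succ0$, all its eigenvalues lie in $(0,L+1]$.*

*Proof* The range of $M_h^{-1}-I$ lies in $K_h(A,b)$. Hence $M_h^{-1}$ preserves $K_i(A,b)$ for $i\ge h$, and (a) follows by induction.

For (b), formula (2.1) gives $M_h^{-1}r_{h-1}=|a_h|p_h$ and $M_h^{-1}r_i=r_i$ for $i\ge h$. The first direction is therefore $|a_h|p_h$, and it leads to $x_h$. The second direction is

$$r_h+\frac{\|r_h\|^2}{|a_h|\,\|r_{h-1}\|^2}\,|a_h|p_h=p_{h+1}.$$

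From then on the two recurrences coincide.

For (c), let $i<h$. Since $Ap_i\in K_h(A,b)$, conjugacy gives $M_h^{-1}Ap_i=(\operatorname{sgn}a_i)p_i$. Thus $q(AM_h^{-1})$ annihilates the sum in

$$b=r_{h-1}+\sum_{i<h}a_iAp_i .\tag{2.2}$$

By (b), $r_{h-1+k}=P(AM_h^{-1})r_{h-1}$ with $P\in\Pi_k$ and $P(0)=1$. The polynomial $qP$ gives the required residual.

For (d), write $x=v+w$ with $v\in K_h(A,b)$ and $w\perp K_h(A,b)$. By (2.1), the vectors $p_1,\dots,p_h$ are $M_h$-orthogonal and $p_i^TM_hp_i=|p_i^TAp_i|$. Hence $|v^TAv|\le v^TM_hv$. On the hyperplane $r_h^Tx=0$ we have $v^TAw=0$, so that $|x^TAx|\le L\,x^TM_hx$. The Courant–Fischer theorem gives the first claim. If $A\succ0$, then for every $x$

$$\|x\|_A\le\|v\|_A+\sqrt L\|w\|\le\sqrt{L+1}\,\|x\|_{M_h}.\qquad\square$$

*Remark 2.1* By (b) and (2.2), Prec-CG differs from uninterrupted CG only because its initial residual has components along the eigenvectors clustered at $\pm1$. Removing these components a second time is the source of the delay.

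## 3 Extremal polynomials and test systems

### 3.1 The cost of a zero at 1

Let $\mathcal C_j$ be the Chebyshev polynomial of the first kind. For $L>1$ define

$$\omega_0(L)=0,\qquad \omega_j(L)=\mathcal C_j\!\left(\frac{L\cos(\pi/2j)+1}{L-1}\right),\quad j\ge1 .$$

Given nodes $\xi_i$ and positive weights $\sigma_i$ of sum one, write $\|q\|_\sigma^2=\sum_i\sigma_i|q(\xi_i)|^2$.

**Lemma 3.1** *Let $L>1$.*

(a) *$\omega_j(L)<1$ if and only if $j<d(L)$. In this case $\omega_j(L)\le2j^2/(L-1)$.*

(b) *For $j\ge1$ there is a real $q\in\Pi_j$ with $q(0)=1$, $q(1)=0$ and $|q|\le\max\{1,1/\omega_j(L)\}$ on $[0,L]$.*

(c) *For $j\ge0$ and $\omega>\omega_j(L)$ there are $j+1$ distinct nodes in $(1,L)$, and weights, such that*

$$|q(0)|\le\omega\|q\|_\sigma\quad\text{for every complex }q\in\Pi_j\text{ with }q(1)=0.\tag{3.1}$$

*Proof* The case $j=0$ is immediate. For $j\ge1$ let $c=\cos(\pi/2j)$, the largest zero of $\mathcal C_j$, and set

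$$Y(\lambda)=\mathcal C_j\Bigl(c-(1+c)\frac{\lambda-1}{L-1}\Bigr).$$

On $[0,1]$ this polynomial decreases from $\omega_j(L)$ to $0$, and on $[1,L]$ we have $|Y|\le1$. Thus $q=Y/Y(0)$ proves (b).

We have $Y(0)<1$ exactly when $(Lc+1)/(L-1)<1$, that is, when $L\sin^2(\pi/4j)>1$. Together with $|\mathcal C_j'|\le j^2$ on $[-1,1]$, this proves (a).

For (c), take the points $1=\xi_0<\xi_1<\dots<\xi_j=L$ with $Y(\xi_i)=(-1)^i$ for $i\ge1$. Let $\mathcal L_i$ be their Lagrange polynomials. Since $\mathcal L_i(0)$ has sign $(-1)^i$, we have $\sum_{i\ge1}|\mathcal L_i(0)|=Y(0)$. If $q(1)=0$, then $q(0)=\sum_{i\ge1}\mathcal L_i(0)q(\xi_i)$. Give $\xi_1,\dots,\xi_j$ weights proportional to $|\mathcal L_i(0)|$. The Cauchy–Schwarz inequality yields (3.1) with constant $\omega_j(L)$. Moving $\xi_j$ slightly to the left, and adding a node of small weight, changes this constant arbitrarily little. □

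### 3.2 Forced zeros

Let $T\in\mathbb R^{m\times m}$ be symmetric tridiagonal, with positive subdiagonal and nonzero leading principal minors. Our examples have the form

$$A=\begin{pmatrix}T&e_mg^T\\ ge_m^T&J\end{pmatrix},\qquad J=\operatorname{diag}(\xi_i),\qquad b=e_1 .\tag{3.2}$$

We split vectors accordingly as $r=(r',r'')$. The first $m$ Lanczos vectors are $e_1,\dots,e_m$, and $T_m=T$. Moreover,

$$x_m=(T^{-1}e_1,0),\qquad r_m=(0,-\gamma g),\qquad\gamma=e_m^TT^{-1}e_1\ne0 .\tag{3.3}$$

**Lemma 3.2** *Let $M=N\oplus I$ with $N\succ0$ of order $m$. Let $f\in\mathbb R^m$, $P\in\Pi_k$ and $r=P(AM^{-1})(f,0)$. Then there is $G\in\Pi_{k-1}$ such that $r''=G(J)g$ and*

$$G(z)-y_m\sum_ig_i^2\,\frac{G(z)-G(\xi_i)}{z-\xi_i}=P(z)\,y^Tf-y^Tr'\tag{3.4}$$

*whenever $z\in\mathbb C$ and $y\in\mathbb C^m$ satisfy $(zN-T)y=e_m$. The quotients are understood as polynomials in $z$. If $e_m^TN^{-1}f=0$, then $G\in\Pi_{k-2}$.*

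*Proof* Write $P(\lambda)=\sum_lc_l\lambda^l$ and define

$$X(\lambda)=M^{-1}\sum_lc_l\sum_{i=0}^{l-1}\lambda^{l-1-i}(AM^{-1})^i(f,0),\qquad G(\lambda)=e_m^TX(\lambda).$$

The coefficient of $\lambda^{k-1}$ in $G$ is $c_ke_m^TN^{-1}f$. By telescoping, $(\lambda M-A)X(\lambda)=P(\lambda)(f,0)-r$. In blocks, this reads

$$(\lambda N-T)X'-e_mg^TX''=P(\lambda)f-r',\qquad(\lambda-\xi_i)X_i''=g_iG(\lambda)-r_i''.$$

The second relation gives $r_i''=g_iG(\xi_i)$ and determines $X''$. Multiplying the first one by $y^T$, at $\lambda=z$, gives (3.4). □

We call $z$ a *forced zero* of $(T,N,f)$ if $(zN-T)y=e_m$ has a solution with $y^Tf=0$. This is a version of the transmission zeros of linear systems theory [11]. By (3.4), when $g$ and $r$ are small, $G$ must be close to zero at such a point. In contrast, the CG residual (3.3) corresponds to the constant $G=-\gamma$.

**Lemma 3.3** *Let $m=h+1$, and let $T$ be such that $a_h,a_{h+1}>0$. Fix at least $j+1$ distinct nonzero nodes and a vector $\bar g$ without zero entries, and put $g=\eta\bar g$. Suppose that, along a sequence $\eta\to0$, vectors of $\tilde K_{j+2}$ have residuals $r=O(\eta)$. Then, along a subsequence,*

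$$r''/\eta\to-\gamma\,q(J)\bar g,$$

*where $q\in\Pi_j$, $q(0)=1$ and $q(\operatorname{sgn}a_i)=0$ for all $i<h$.*

*Proof* Here $N=|T_h|\oplus1$ and $f=e_1$. We first show that $z=\operatorname{sgn}a_i$ is a forced zero for each $i<h$.

The basis $p_1,\dots,p_h,e_m$ of $\mathbb R^m$ is $N$-orthogonal. It is also $T$-orthogonal, except for its last two vectors. After $N$-normalization, $T$ is represented on these two by $\left(\begin{smallmatrix}1&c\\c&t\end{smallmatrix}\right)$ with $c\ne0$. This block is positive definite, because the two vectors span the same plane as $p_h,p_{h+1}$. Hence neither $1$ nor $-1$ is one of its eigenvalues.

Since $e_m$ is orthogonal to $p_1,\dots,p_{h-1}$, the equation $(zN-T)y=e_m$ has a solution in that plane. Furthermore, $(zN-T)p_i=0$ and $p_i^Te_1=\|r_{i-1}\|^2\ne0$. Adding a multiple of $p_i$ to $y$ gives $y^Te_1=0$.

Now apply Lemma 3.2. Since $e_m^TN^{-1}e_1=0$, we have $G\in\Pi_j$. The vectors $G(J)\bar g=r''/\eta$ are bounded, so $G$ converges along a subsequence. By (3.4), the limit vanishes at every forced zero. With $z=0$ and $y=-T^{-1}e_m$, (3.4) shows that its value at $0$ is $-\gamma$. □

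When $A\succ0$ we measure the error by $E(x)=\|b-Ax\|_{A^{-1}}$. Thus $\frac12E(x)^2$ is the optimality gap of the quadratic model $Q(x)=\frac12x^TAx-b^Tx$.

In the positive definite examples we take $T\succ0$, $\xi_i>0$ and $g_i=\eta\sqrt{\sigma_i\xi_i}$. With $\theta=(e_m^TT^{-1}e_m)^{1/2}$, the Cauchy–Schwarz inequality gives

$$(1-\theta\eta)(T\oplus J)\preceq A\preceq(1+\theta\eta)(T\oplus J).\tag{3.5}$$

Consequently, if the residual $r$ of $x$ satisfies $r''=G(J)g$, then

$$E(x)^2=(1+O(\eta))\bigl(\|r'\|_{T^{-1}}^2+\eta^2\|G\|_\sigma^2\bigr),\qquad E(x_m)=(1+O(\eta))|\gamma|\eta .\tag{3.6}$$

The implied constants depend only on $T$.

## 4 The worst case delay in the positive definite case

Fix $h\ge2$ and $L>1$. Consider all systems, of any dimension, which satisfy Assumption 2.1 and $0\prec A\preceq LI$. Let $\rho_j(L)$ be the smallest $\rho$ such that, on all of them,

$$E(\tilde x_{k+j})\le\rho\,E(x_{h-1+k})\qquad\text{for every }k\ge1.$$

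We set $\rho_j(L)=\infty$ if there is no such $\rho$. The worst case delay $D(L)$ is the smallest $j\ge0$ with $\rho_j(L)\le1$. Note that $E(\tilde x_k)\ge E(x_{h-1+k})$ always holds, by Theorem 2.1(a).

**Theorem 4.1** *For $h\ge2$ and $L>1$ we have:*

(a) *$\rho_0(L)=\infty$ and, for $1\le j<d(L)$,*

$$\frac{L-1}{2j^2}\le\frac1{\omega_j(L)}\le\rho_j(L)\le\frac1{\omega_j(L+1)};$$

(b) *$d(L)\le D(L)\le\min\{d(L)+1,\ d(L+1)\}$.*

*The lower bounds remain valid if only $k=2$ is considered and $T_{h+1}$ is any prescribed positive definite Lanczos matrix of norm less than $L$.*

*Proof* The matrix $AM_h^{-1}$ is self-adjoint for the inner product defined by $A^{-1}$, and $\tilde x_{k+j}$ minimizes $E$ on $\tilde K_{k+j}$. By Theorem 2.1(c),

$$E(\tilde x_{k+j})\le\max_\lambda|q(\lambda)|\;E(x_{h-1+k})\tag{4.1}$$

for every real $q\in\Pi_j$ with $q(0)=1$ and $q(1)=0$. Here $\lambda$ ranges over the eigenvalues of $M_h^{-1}A$.

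Theorem 2.1(d) and Lemma 3.1(b), applied on $[0,L+1]$, give the upper bound in (a) and $D(L)\le d(L+1)$. Alternatively, take the polynomial of degree $d(L)$ for $[0,L]$. If there is an eigenvalue $\lambda_+>L$, multiply it by $1-\lambda/\lambda_+$. This gives $D(L)\le d(L)+1$.

For the lower bounds, let $j\ge0$ and $\omega>\omega_j(L)$. Use (3.2) with $m=h+1$, the prescribed $T$, and the nodes and weights of Lemma 3.1(c). By (3.5), $0\prec A\preceq LI$ for small $\eta$.

Suppose that $E(\tilde x_{j+2})\le\rho E(x_{h+1})$ along a sequence $\eta\to0$. Lemma 3.3 and (3.6) yield $q\in\Pi_j$ with $q(0)=1$, $q(1)=0$ and $\|q\|_\sigma\le\rho$. Then (3.1) gives $1\le\omega\rho$. Let $\omega$ decrease to $\omega_j(L)$ and apply Lemma 3.1(a). □

For example, $D(10^6)=786$ for every $h\ge2$. By comparison, discarding the first stage and restarting without any preconditioner wastes exactly $h$ products, and $h=7$ in the tables of [7].

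*Remark 4.1* A bound on the condition number alone does not bound the delay. Given $\kappa>1$ and $j$, choose the spectrum of $T$ and $j+1$ distinct nodes in $(1,\kappa)$, and then multiply $T$ and $J$ by $\tau\ge1$. If $q\in\Pi_j$ and $q(1)=0$, the polynomial $q(\tau\lambda)$ vanishes at $1/\tau$. By equivalence of norms on $\Pi_j$, (3.1) holds with $\omega=O(1/\tau)$. For large $\tau$, the proof above gives a system with condition number at most $\kappa$ and delay greater than $j$.

## 5 A lower bound for the complete Truncated Newton method

One might hope to avoid the delay by truncating early and starting a new outer iteration. We now exclude this possibility.

Apply the Truncated Newton method to a strongly convex quadratic $Q$, starting from zero. We use unit steps, which are the exact minimizers along the directions generated here. In the method of [7], each outer iteration performs either $i\le h$ CG iterations, or $h$ CG iterations followed by $k\ge1$ Prec-CG iterations. We charge $i$ or $h-1+k$ products, respectively. Thus the first preconditioned iteration and all gradient evaluations are free.

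The truncation rule used in [7] is that of Nash and Sofer [13]. For CG it stops at the first $k$ such that

$$k\,\frac{Q(x_k)-Q(x_{k-1})}{Q(x_k)}\le\alpha.\tag{5.1}$$

**Theorem 5.1** *Let $h\ge2$ and $0<\alpha<1$. There is $c>0$ with the following property. For every $L>2$ and every sufficiently small $\varepsilon>0$ (depending on $h,\alpha,L$), there is a quadratic with $cI\preceq A\preceq LI$ such that:*

(a) *the unpreconditioned method with rule (5.1) reaches $E(x)\le\varepsilon E(0)$ in one outer iteration, with $h+2$ products;*

(b) *the preconditioned method needs at least $h+1+d(L)$ products to do so, however its outer iterations are truncated.*

*Proof* Put $m=h+1$ and $j=d(L)-1$. We use (3.2), with the nodes and weights of Lemma 3.1(c) for some $\omega<1$.

*Choice of $T$.* Let $T/\tau$ have diagonal $(1,2,\dots,2,t)$ and unit off-diagonal entries. For $t=2$ it is positive definite, and $Q(x_k)=-k/(2\tau)$ for $k\le m$. Hence, for $t$ near $2$, rule (5.1) does not stop at any $k\le m$.

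Let $\chi_i(\lambda)=\det(I-\lambda T_i^{-1})$ be the residual polynomial of $x_i$, and put $\chi=\chi_m$. A given number is an eigenvalue of $T$ for at most one value of $t$. This follows from the three-term recurrence, since $T_h$ and $T_{h-1}$ have no common eigenvalue. We can therefore choose $t$ near $2$ so that none of $\chi_1,\dots,\chi_h$ divides $\chi$.

Since $M_h^{-1}b=x_h$, we have $\tilde x_1=x_h$, and $\tilde x_2$ minimizes $Q$ on $\operatorname{span}\{x_h,r_h\}$. Write $b-A\tilde x_2=\tilde\chi(A)b$. The polynomial $\tilde\chi$ depends only on $T$. It has degree exactly $m$, because $\tilde x_2$ improves on $x_h$. Since $p_h$ is not parallel to $x_h$, the vector $x_m$ is not in $\operatorname{span}\{x_h,r_h\}$. Thus $\tilde\chi\ne\chi$, and $\tilde\chi$ does not divide $\chi$ either.

The zeros of $\chi_1,\dots,\chi_m,\tilde\chi$ are proportional to $\tau$. We fix $\tau>0$ so that they all lie in the unit disc. Then $T$ is independent of $L$, and (3.5) gives $cI\preceq A\preceq LI$ for small $\eta$.

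Set $\varepsilon=E(x_m)/E(0)$. By continuity and (3.6), this takes all sufficiently small positive values as $\eta\to0$. The decrease of $Q$ at iteration $m+1$ is $O(\eta^2)$, so (5.1) stops there. This proves (a).

*Limits of accurate polynomials.* Suppose that (b) fails along a sequence $\eta\to0$. By Theorem 2.1(a), the final residual is $P(A)b$, where $P\in\Pi_{m+j}$ is the product of the residual polynomials of the outer iterations. Divide $P=\chi q_\eta+Z$, with $\deg Z<m$. By (3.3),

$$P(A)b=(Z(T)e_1,0)-\gamma\eta\bigl[(0,q_\eta(J)\bar g)+O(\eta\|q_\eta\|_\sigma)\bigr],\tag{5.2}$$

where $\bar g=g/\eta$. The left side is $O(\eta)$. The second block therefore shows that $q_\eta$ is bounded, and the first block then shows that $Z\to0$. Along a subsequence $P\to\chi q$, where $q\in\Pi_j$ and $q(0)=1$. By (3.6), $\|q\|_\sigma\le1$.

This $q$ has no zero $z$ with $|z|\le1$. Otherwise, replace its factor $1-\lambda/z$ by $1-\lambda$. This does not increase the modulus at the nodes, since they exceed $1$. Then (3.1) would give $1\le\omega$.

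*The first outer iteration.* Let $P_1$ be its residual polynomial. The reciprocals of the zeros of $P$ are bounded, so along a further subsequence $P_1$ tends to a divisor of $\chi q$. We may also assume that the first outer iteration is always truncated at the same point.

If it includes at most two preconditioned iterations, then $P_1$ is one of $\chi_1,\dots,\chi_h,\tilde\chi$. It divides $\chi q$ but not $\chi$, so it shares a zero with $q$. That zero lies in the unit disc, a contradiction.

Otherwise it includes $k$ preconditioned iterations, with $3\le k\le j+2$. By (4.1) with the polynomial $1-\lambda$, we have $E(\tilde x_k)\le E(\tilde x_3)=O(\eta)$. The argument based on (5.2) then applies to $P_1$. Along a subsequence it gives $P_1\to\chi q_1$ and $r''/\eta\to-\gamma q_1(J)\bar g$, where $r$ is the residual of $\tilde x_k$.

A polynomial of $\Pi_j$ is determined by its values at the nodes, so Lemma 3.3 shows that $q_1(1)=0$. Since $q_1$ divides $q$, we again have a contradiction. □

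By Theorem 4.1(b), one suitably truncated outer iteration solves these examples with at most $h+2+d(L)$ products. Thus (b) is sharp on them to within one product.

## 6 On the delay in the indefinite case

For indefinite $A$ we measure how well the linear system is solved. Consider all systems which satisfy Assumption 2.1 and $\|A\|\le L$. Let $D^{\pm}(L)$ be the smallest $j$ such that, on all of them,

$$\min_{x\in\tilde K_{k+j}}\|b-Ax\|_{M_h^{-1}}\le\|r_{h-1+k}\|\tag{6.1}$$

for every $k\ge1$ for which $x_{h-1+k}$ exists. The right side also equals $\|r_{h-1+k}\|_{M_h^{-1}}$. The minimum is attained by preconditioned MINRES, so a lower bound on $D^\pm(L)$ applies to Prec-CG as well.

**Theorem 6.1** *For $h\ge3$ and $L>1$,*

$$2d(L^2)\le D^\pm(L)\le2d(L^2)+4 .$$

*In particular, $D^\pm(L)=\frac\pi2L+O(1)$.*

*Proof* Let $q$ be the polynomial of Lemma 3.1(b) for $[0,L^2]$, of degree $d(L^2)$. Then $q(\lambda^2)$ vanishes at $\pm1$ and is bounded by one in modulus on $[-L,L]$. Multiply it by $1-\lambda^2/\lambda_*^2$ for each eigenvalue $\lambda_*$ of $M_h^{-1}A$ outside this interval. By Theorem 2.1(d) there are at most two. Since $AM_h^{-1}$ is self-adjoint for the inner product defined by $M_h^{-1}$, Theorem 2.1(c) gives the upper bound.

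For the lower bound, put $l=d(L^2)-1$ and $j=2l+1$. Apply Lemma 3.1(c) with $L^2$, degree $l$ and some $\omega<1$, obtaining nodes $\xi_i$ and weights $\sigma_i$. In (3.2) use the $j+1$ nodes $\pm\sqrt{\xi_i}$, with the corresponding entries of $\bar g$ equal to $\sqrt{\sigma_i/2}$.

Choose $T$ of order $h+1$ and norm less than one, with first pivot negative and all other pivots positive. The pivots are the numbers $1/a_i$, so both signs occur among $a_1,\dots,a_{h-1}$. For small $\eta$, the matrix $A$ is nonsingular and $\|A\|\le L$.

Suppose that (6.1) holds with $k=2$ along a sequence $\eta\to0$. Its right side is $|\gamma|\eta$. Lemma 3.3 yields $q\in\Pi_{2l+1}$ with $q(0)=1$, $q(\pm1)=0$ and $\|q(J)\bar g\|\le1$. Write the even part of $q$ as $q_0(\lambda^2)$. Then $q_0\in\Pi_l$, $q_0(0)=1$ and $q_0(1)=0$. By convexity, $\|q_0\|_\sigma\le\|q(J)\bar g\|\le1$. This contradicts (3.1). □

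## 7 Alternative preconditioners

We return to $A\succ0$ and ask whether another formula, scaling or starting point can help. Fix a positive definite Lanczos matrix $T$ of order $m\ge2$. We say that a positive definite system with $\|b\|=1$ has *history* $T$ if $T_m=T$.

On the basis of $T$, choose any $N\succ0$ of order $m$ and any $s\in\mathbb R^m$ with $s_m=0$. Now let $\tilde x_k$ denote the iterates of Prec-CG with

$$M=I-R_mR_m^T+R_mNR_m^T,\qquad\tilde x_0=R_ms.\tag{7.1}$$

Prec-CG is unchanged when $M$ is multiplied by a positive number. Therefore (7.1), with $m=h+1$, covers every positive definite preconditioner which is determined by the Lanczos data of $h$ products and acts as a multiple of the identity on $K_{h+1}(A,b)^\perp$.

**Theorem 7.1** *There are constants $c,C>0$, depending only on $(T,N,s)$, with the following properties. On every system with history $T$ and $\|A\|\le L$,*

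$$E\bigl(\tilde x_{k+\lceil C\sqrt L\rceil}\bigr)\le E(x_k)\qquad\text{for all }k\ge m.\tag{7.2}$$

*Moreover, exactly one of the following alternatives holds.*

(i) *There is $\ell\le m$ such that $\tilde x_{\ell+j}=x_{m+j}$ for all $j\ge0$, on every system with history $T$.*

(ii) *For all $0<\varepsilon\le c$, $k\ge1$ and $L\ge Ck^2$, there is a system with history $T$ and $cI\preceq A\preceq LI$ on which*

$$E(x_{m+1})\le\varepsilon,\qquad E(\tilde x_k)\ge c\min\{1,\varepsilon L/k^2\}.$$

*Proof* The proof is given in the Appendix. □

In case (ii) the tolerance need not depend on $L$. For any fixed $\varepsilon<c$, CG reaches accuracy $\varepsilon$ in $m+1$ iterations, while Prec-CG needs $\Omega(\sqrt L)$. These systems have condition number $O(L)$.

**Corollary 7.1** *Suppose that $s=0$. Alternative (ii) holds in each of the following cases:*

(a) *$M^{-1}A$ has an eigenvector in $K_{m-1}(A,b)$ which is not orthogonal to $b$;*

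(b) *$m=h$ and $E(\tilde x_1)\le E(x_h)$.*

The corollary is also proved in the Appendix. Item (a) applies, with eigenvector $b$, whenever

$$N=\begin{pmatrix}\delta^2T_h&ae_h\\ae_h^T&1\end{pmatrix}\succ0,\qquad h\ge2.$$

This is the two-parameter family of [8], and it contains every rescaling of the block $T_h$ in $M_h$. Item (a) also applies to the limited memory preconditioners [9, 12] built from $p_1,\dots,p_h$ and a scalar initial matrix, if they are reused from zero on the same system. We note that those preconditioners were designed for subsequent systems.

Item (b) says that, on the $h$ vectors used in [7], the conclusion of Proposition 5.2 of [7] forces an unbounded delay. One more vector removes the conflict, without further products. Let $U$ consist of columns $2,\dots,h$ of $R_h$, and put

$$w=p_{h+1}-\frac{b^Tp_{h+1}}{b^Tx_h}\,x_h,$$

$$M^{-1}=I-R_{h+1}R_{h+1}^T+\frac{x_hx_h^T}{b^Tx_h}+\frac{ww^T}{\|r_h\|^2}+U(U^TAU)^{-1}U^T.\tag{7.3}$$

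**Proposition 7.1** *Let $A\succ0$ and let Assumption 2.1 hold. The matrix (7.3) is positive definite, and $M^{-1}A$ has at least $h-1$ eigenvalues equal to $1$. Prec-CG started from zero satisfies $\tilde x_k=x_{h-1+k}$ for all $k\ge1$.*

*Proof* The vectors $x_h$, $w$ and the columns of $U$ form a basis of $K_{h+1}(A,b)$, so $M^{-1}\succ0$. We have $x_h^TAU=(b-r_h)^TU=0$ and $p_{h+1}^TAU=0$. Hence $M^{-1}AU=U$.

Next, $M^{-1}b=x_h$, $M^{-1}r_h=w$ and $M^{-1}r_i=r_i$ for $i>h$. Each iterate minimizes $E$ on the span of the previous preconditioned residuals. By induction, the span for $\tilde x_k$ is $\operatorname{span}\{x_h,p_{h+1},\dots,p_{h-1+k}\}$. It contains $x_{h-1+k}$ and lies in $K_{h-1+k}(A,b)$, so the minimizer is $x_{h-1+k}$. □

This proposition is in the spirit of the classical equivalence of BFGS and CG on quadratics [14]. It keeps the number of unit eigenvalues guaranteed by Theorem 2.1(d2) of [7], but the corresponding eigenvectors are now orthogonal to $b$.

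## 8 Conclusions and future work

Proposition 5.2 of [7] does not extend to the second preconditioned iteration, even up to a constant factor. On positive definite systems it extends to all iterations after a delay of $d(L)$ or $d(L)+1$, and no truncation rule removes this loss in the worst case. Within the class (7.1), the only way to have bounded delay is to reproduce CG.

These are worst case results in exact arithmetic. They do not contradict the savings reported in [7], where the preconditioner also changes the truncation points, and hence the outer iterates. In the indefinite case we have compared residuals only. The corresponding comparison for the model values of the sign-corrected directions of [7], and the effect of rounding errors, remain open here.

## Appendix

*Proof of Theorem 7.1* In a suitable orthonormal basis, every system with history $T$ has the form (3.2), and $M=N\oplus I$. The initial residual is $(f,0)$, where $f=e_1-Ts$. Put

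$$S=N^{-1/2}TN^{-1/2},\quad u=N^{-1/2}e_m,\quad v=N^{-1/2}f,\quad B=\begin{pmatrix}S&ug^T\\gu^T&J\end{pmatrix},$$

and identify $x\in\mathbb R^m$ with $(x,0)$. In the variable $M^{1/2}(x-\tilde x_0)$, Prec-CG is CG for the matrix $B$ and right-hand side $v$. The iterate $x_{m+j}$ becomes the Galerkin solution on $\mathbb R^m\oplus K_j(J,g)$, and $E$ becomes the $B^{-1}$-norm of the residual. Since $s_m=0$, we have $u^TS^{-1}v=\gamma\ne0$.

For $w\neq0$, let $V(w)$ be the smallest $S$-invariant subspace containing $w$, and let $\ell$ be its dimension. Call $w$ *aligned* if

$$u\in V(w)\quad\text{and}\quad u\perp K_{\ell-1}(S,w).$$

For aligned $w$ we have $u^TS^{\ell-1}w\ne0$. The form of $B$ then gives

$$B^iw=S^iw\quad(i<\ell),\qquad K_{\ell+j}(B,w)=V(w)\oplus K_j(J,g)\quad(j\ge0).\tag{A.1}$$

Moreover, the orthogonal complement of $V(w)$ in $\mathbb R^m$ is $B$-invariant.

We also use a reversal property. If $v_1,\dots,v_\ell$ is a complete Lanczos sequence for $S$, then $K_i(S,v_\ell)=\operatorname{span}\{v_{\ell-i+1},\dots,v_\ell\}$ for $i\le\ell$. This holds because $S$ is irreducible tridiagonal in that basis.

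**Step 1: the upper bound.** Let $w$ be the last Lanczos vector of $(S,u)$. By reversal, $w$ is aligned. With $\ell=\dim V(w)$, write

$$v=\phi(S)w+v_\perp,\qquad\deg\phi<\ell,\quad v_\perp\perp V(w).$$

Then $\gamma=\phi(0)\,u^TS^{-1}w$, so $\phi(0)\ne0$. Choose a real $\psi\in\Pi_{m-\ell}$ with $\psi(0)=1$ and $\psi(S)v_\perp=0$.

The Galerkin solution on $\mathbb R^m\oplus K_j(J,g)$ solves the component $v_\perp$ exactly. By (A.1), its residual is $\hat r=H(B)w$, with $H\in\Pi_{\ell+j}$ and $H(0)=\phi(0)$. For any real $F$ with $F(0)=1$, the polynomial $P=H\psi F/\phi(0)$ satisfies $P(0)=1$ and $\deg P\le m+j+\deg F$. Moreover,

$$P(B)v=(\Omega F)(B)\,\hat r,\qquad\Omega=\phi\psi/\phi(0).$$

The spectrum of $B$ lies in $(0,\Lambda]$, where $\Lambda=L\max\{1,\|N^{-1}\|\}$. It therefore suffices to find such an $F$, of degree $O(\sqrt L)$, with $|\Omega F|\le1$ on $[0,\Lambda]$.

Since $\Omega(0)=1$ and $\deg\Omega<m$, there is $\zeta>0$, depending only on $(T,N,s)$, such that $|\Omega(\lambda)|\le(1+\lambda/\zeta)^m$ for $\lambda\ge0$. For $\nu\ge2$ define the Fejér polynomial $F_\nu\in\Pi_{\nu-1}$ by

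$$F_\nu(\Lambda\sin^2\varphi)=\frac{\sin^2\nu\varphi}{\nu^2\sin^2\varphi}.$$

We use the classical identity $\nu^2\csc^2\nu\varphi=\sum_{i=0}^{\nu-1}\csc^2(\varphi+i\pi/\nu)$. At least two of the arguments are within $\pi/\nu$ of a multiple of $\pi$. Hence some term with $i\ne0$ is at least $\nu^2/\pi^2$, and

$$0\le F_\nu(\lambda)\le\Bigl(1+\frac{\nu^2\lambda}{\pi^2\Lambda}\Bigr)^{-1}\quad\text{on }[0,\Lambda].$$

Take $F=F_\nu^m$ with $\nu=\max\{2,\lceil\pi\sqrt{\Lambda/\zeta}\rceil\}$. Since $L\ge\|T\|$, its degree is $O(\sqrt L)$. This proves (7.2).

**Step 2: the aligned case.** If $v$ is aligned, the complement of $V(v)$ in $\mathbb R^m$ is decoupled and has zero right-hand side. Then (A.1) gives (i).

**Step 3: a forced zero in the remaining case.** Suppose that $v$ is not aligned. We claim that there are $z\in\mathbb C$, $\hat y\in\mathbb C^m$ and $\beta\in\{0,1\}$ with

$$(zI-S)\hat y=\beta u,\qquad\hat y^Tv=0,\qquad(\beta,u^T\hat y)\ne(0,0).$$

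If $u\notin V(v)$, take $\beta=0$ and an eigenvector $\hat y\in V(v)^\perp$ which is not orthogonal to $u$.

If $u\in V(v)$, let $w$ now be the last Lanczos vector of $(S,v)$. Write $u=\phi(S)w$ with $\deg\phi<\dim V(v)$. The polynomial $\phi$ is not constant, since otherwise $v$ would be aligned. Factor $\phi(\lambda)=(z-\lambda)\phi_1(\lambda)$, and take $\beta=1$ and $\hat y=\phi_1(S)w$. By reversal, $\hat y^Tv=0$. This proves the claim.

Set $y=N^{-1/2}\hat y$ and extend the data by one coordinate:

$$T^+=\begin{pmatrix}T&e_m\\e_m^T&t\end{pmatrix},\quad N^+=N\oplus1,\quad f^+=(f,0),\quad y^+=(y,\beta).$$

Then $(y^+)^Tf^+=0$ and

$$(zN^+-T^+)y^+=\bigl((z-t)\beta-u^T\hat y\bigr)e_{m+1}.$$

Fix $t$ so large that $T^+\succ0$ and the last coefficient is nonzero. After rescaling $y^+$, we see that $z$ is a forced zero of $(T^+,N^+,f^+)$.

**Step 4: the example.** Below, $C_1,C_2,\dots$ depend only on $(T,N,s)$. Put $\mu=L/(4k^2)$, and take $C$ so large that $L\ge Ck^2$ implies $\mu\ge\max\{1,2|z|\}$ and $L\ge2\|T^+\|$. Use the nodes

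$$\xi_i=\mu\Bigl(1+k^2\sin^2\frac{i\pi}{2k}\Bigr),\qquad i=0,\dots,k.$$

They satisfy $\mu(1+i^2)\le\xi_i\le L/2$, so $\sum_i1/\xi_i\le3/\mu$. They are Chebyshev extremal points, and hence their Lagrange polynomials satisfy

$$\sum_i|\mathcal L_i(0)|=\mathcal C_k(1+2/k^2)\le\cosh2<4.$$

Choose $\sigma_i$ proportional to $|\mathcal L_i(0)|$. From $\mathcal L_i(z)=\mathcal L_i(0)\prod_{l\ne i}(1-z/\xi_l)$ we obtain, for every $G\in\Pi_k$,

$$|G(z)-G(0)|\le4\bigl(e^{3|z|/\mu}-1\bigr)\|G\|_\sigma\le C_1\|G\|_\sigma/\mu.\tag{A.2}$$

Form (3.2) with $T^+$ and $g_i=\eta\sqrt{\sigma_i\xi_i}$. This system has history $T$. Let $\eta$ be below a small constant depending only on $(T,N,s)$. Then (3.5) and (3.6) give $cI\preceq A\preceq LI$ and $E(x_{m+1})\le C_2\eta$.

Let $\mathcal E=E(\tilde x_k)$, and apply Lemma 3.2, with the extended data, to the residual of $\tilde x_k$. By (3.6),

$$\|r'\|+\eta\|G\|_\sigma\le C_3\mathcal E.$$

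For $\lambda\in\{0,z\}$ we have $|\lambda-\xi_i|\ge\xi_i/2$. The sum in (3.4), evaluated at $\lambda$, therefore has modulus at most $2\eta^2(|G(\lambda)|+\|G\|_\sigma)$. Apply (3.4) at the forced zero $z$, and at $0$ with the vector $-(T^+)^{-1}e_{m+1}$. For small $\eta$ this gives

$$|G(z)|\le C_4\mathcal E,\qquad|\gamma^+|\le2|G(0)|+C_4\mathcal E,$$

where $\gamma^+=e_{m+1}^T(T^+)^{-1}e_1\ne0$. Combining these inequalities with (A.2), we find

$$|\gamma^+|\le C_5\,\mathcal E\Bigl(1+\frac1{\mu\eta}\Bigr).$$

With $\eta=\varepsilon/C_2$ and $c$ small enough, this is (ii).

Finally, (i) implies $E(\tilde x_{m+1})\le E(x_{m+1})$ on every system with history $T$. This is incompatible with (ii) for $k=m+1$, $\varepsilon=c/2$ and large $L$. □

*Proof of Corollary 7.1* By Steps 3 and 4, it suffices to show that $v$ is not aligned. Here $f=e_1$.

In case (a), multiplying the eigenvector by $N^{1/2}$ gives an eigenvector of $S$ which is orthogonal to $u$ but not to $v$. It is orthogonal to all of $V(u)$, so $v\notin V(u)$. If $v$ were aligned, $u$ would be a multiple of the last Lanczos vector of $(S,v)$. Reversal would then give $V(u)=V(v)$, a contradiction.

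In case (b), $\tilde x_1$ lies in $K_h(A,b)$, so it equals the minimizer $x_h$. Hence $N^{-1}e_1$ is parallel to $T^{-1}e_1$, which means that $v$ is an eigenvector of $S$. Since $e_h$ is not parallel to $e_1$, we have $u\notin V(v)$. □
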